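# How strong is temporal induction? A temporal subformula property and an ordinal analysis for constructive linear temporal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-conclusion version of the 2-sequent calculus of Martini, Masini and Zorzi for propositional, Until-free linear temporal logic, with the induction rule taken in both directions. Every theorem has a proof in which all □- and ◇-subformulas are subformulas of that theorem. The ordinal of the calculus, that is, the supremum of the least heights of cut-free ω-proofs of its theorems, is exactly ω². For the temporal formulas provable in Heyting arithmetic with free predicates, the same supremum is ε₀. The calculus is undecidable and is incomplete for standard time, so the finite-model arguments of classical temporal logic are unavailable. Our main tool is uniform interpolation.

*Mathematics Subject Classification*: 03B44, 03F05, 03F15, 03B20.
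*Keywords*: proof theory, 2-sequents, temporal logic, induction, ordinal analysis.

## 1 Introduction

Induction is where the proof theory of temporal logic stops being routine. A proof may need an invariant that does not occur in its conclusion, and the cut that discharges it cannot be permuted away. Martini, Masini and Zorzi [13] make the resemblance to arithmetic explicit. In their calculus $2_{\mathsf{LTL}}$ formulas carry *positions*, modalities behave as quantifiers over positions, and the rule IND has the shape of Gentzen's rule for Peano arithmetic. They exhibit a cut blocked by IND and compare it with the failure of partial cut elimination in arithmetic. They leave open an ordinal analysis and the relation between IND and first-order induction, and they propose the study of constructive versions.

Classically, such questions can often be approached through finite models. This is how cuts are restricted in [2] and how the ω-rule is made finite in [7]. Cut elimination is also known for infinitary calculi [12, 5, 11] and for some cyclic ones [1], but it does not restrict the invariants of a proof by induction. On the constructive side, Baratella and Masini [4] prove strong normalization for a natural deduction calculus with positions, which again leaves the invariants arbitrary. Hilbert systems are studied in [6]. The logic of expanding frames, where ○ does not commute with implication, is axiomatized in [9] in a language with co-implication. For the calculus considered here we know of no earlier restriction on invariants, and of no ordinal bound below the ε₀ inherited from arithmetic.

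Let $2^c_{\mathsf{LTL}}$ be the single-conclusion version of $2_{\mathsf{LTL}}$, with IND and its converse. Let $\|\varphi\|$ be the least height of a cut-free, single-conclusion sequent derivation of $\varphi$ with ω-rules. We prove three results.

1. Every theorem $\varphi$ of $2^c_{\mathsf{LTL}}$ has a proof whose formulas are built from subformulas of $\varphi$ by the propositional connectives and ○ alone (Theorem 4.6).
2. The supremum of $\|\varphi\|$ over these theorems is ω² (Theorem 5.3).
3. The supremum of $\|\varphi\|$ over the formulas whose first-order translation is provable in Heyting arithmetic with free predicates is ε₀ (Theorem 6.1).

So the analogy between modalities and quantifiers breaks down at induction. Temporal induction never needs a new "quantified" lemma, and constructively it is much weaker than first-order induction.

The idea behind the first result is as follows. A proof uses finitely many facts about one step of time, and these can be arranged to hold for any positive number of steps. For such a transitive notion of step, Pitts' quantifiers [16] define the weakest invariant, so induction becomes as strong as the ω-rule. One may then pass to a complete Heyting algebra, where every new □- or ◇-formula already has a value. Transitive approximations of a step relation are familiar as transition invariants [17]. Completions have been used for fixed-point logics in [18].

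Section 2 recalls two tools. Section 3 presents the calculus and an equivalent axiomatic system. Sections 4, 5 and 6 prove the three results in order.

## 2 Preliminary Notions

We write $\vdash_i$ for derivability in intuitionistic propositional logic, IPC. We abbreviate $A\to\bot$ by $\neg A$, and $\neg\bot$ by $\top$.

**Fact 2.1 (Pitts [16]).** For every propositional formula $A$ and variable $x$ there are propositional formulas $\forall xA$ and $\exists xA$, in the other variables of $A$, such that for all $B$ not containing $x$,
$$B\vdash_i A\iff B\vdash_i\forall xA,\qquad A\vdash_i B\iff \exists xA\vdash_i B.$$

In particular $\forall xA\vdash_i A[C/x]\vdash_i\exists xA$. Tuples of variables are quantified by iteration.

**Fact 2.2 (MacNeille completion; see [3]).** Every Heyting algebra $L$ is a subalgebra of a complete Heyting algebra in which each element is both a join and a meet of elements of $L$.

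## 3 The constructive calculus

### 3.1 The calculus $2^c_{\mathsf{LTL}}$

*Temporal formulas* are built from letters and $\bot$ by $\land,\lor,\to,\circ,\Box,\Diamond$.

As in [13], a *position* is a pair $\langle n,X\rangle$ of a natural number and a finite set of tokens, and $\langle n,X\rangle\oplus\langle m,Y\rangle=\langle n+m,X\cup Y\rangle$. We write $n$ for $\langle n,\varnothing\rangle$ and $x$ for $\langle 0,\{x\}\rangle$. A *p-formula* is an expression $A^s$, with $s$ a position. A sequent $\Gamma\vdash\gamma$ has a finite set of p-formulas on the left and one p-formula on the right.

The calculus has the axioms $A^s\vdash A^s$ and $\bot^s\vdash\gamma$, weakening and cut. It has the usual intuitionistic rules for $\land,\lor,\to$, with principal and active formulas at the same position. Its temporal rules are:

$$\frac{\Gamma,A^{s\oplus1}\vdash\gamma}{\Gamma,\circ A^s\vdash\gamma}\qquad
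\frac{\Gamma,A^{s\oplus t}\vdash\gamma}{\Gamma,\Box A^s\vdash\gamma}\qquad
\frac{\Gamma,A^{s\oplus x}\vdash\gamma}{\Gamma,\Diamond A^s\vdash\gamma}$$

$$\frac{\Gamma\vdash A^{s\oplus1}}{\Gamma\vdash\circ A^s}\qquad
\frac{\Gamma\vdash A^{s\oplus x}}{\Gamma\vdash\Box A^s}\qquad
\frac{\Gamma\vdash A^{s\oplus t}}{\Gamma\vdash\Diamond A^s}$$

$$\frac{\Gamma,A^{s\oplus x}\vdash A^{s\oplus x\oplus1}}{\Gamma,A^s\vdash A^{s\oplus t}}\ \mathrm{IND}\qquad
\frac{\Gamma,A^{s\oplus x\oplus 1}\vdash A^{s\oplus x}}{\Gamma,A^{s\oplus t}\vdash A^{s}}\ \mathrm{IND}^{op}$$

**Constraint:** $x$ does not occur in $s,\Gamma,\gamma$.

A formula $\varphi$ is a *theorem* if $\vdash\varphi^0$ is derivable. Classically, $\mathrm{IND}^{op}$ follows from IND by contraposition. Here it is the induction principle for ◇, and Theorem 4.6 will show that ◇-free theorems do not need it.

### 3.2 Axiomatic formulation

The system $\mathsf H$ has all instances of theorems of IPC, modus ponens, and the following.

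- The axioms $\circ\bot\leftrightarrow\bot$ and $\circ(A*B)\leftrightarrow(\circ A*\circ B)$ for $*\in\{\land,\lor,\to\}$, and the rule: from $A$ infer $\circ A$.
- The axiom $\Box A\to A\land\circ\Box A$, and the rule: from $I\to A\land\circ I$ infer $I\to\Box A$.
- The axiom $A\lor\circ\Diamond A\to\Diamond A$, and the rule: from $A\lor\circ I\to I$ infer $\Diamond A\to I$.

It is a reformulation of the system $\mathsf{ITL}^+_{\Diamond\Box}$ of [6].

**Lemma 3.1.** $\mathsf H$ contains the intuitionistic modal logic IS4, and it proves $\circ\Box A\leftrightarrow\Box\circ A$ and $\circ\Diamond A\leftrightarrow\Diamond\circ A$. It also proves:

1. $A\land\Box(A\to\circ A)\to\Box A$;
2. $\Diamond A\land\Box(\circ A\to A)\to A$;
3. $\Diamond A\land\Diamond B\to\Diamond(A\land\Diamond B)\lor\Diamond(B\land\Diamond A)$;
4. $\Diamond B\land\Box(\Diamond B\to A)\land\Box(B\to\Box A)\to\Box A$.

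*Proof.* We give the invariants $I$; checking the premises is propositional.

The □-rule, with $I$ the antecedent, proves (1) and
$$\Box(A\to B)\land\Box A\to\Box B,\quad(\Diamond A\to\Box B)\to\Box(A\to B),\quad\Box A\to\Box\Box A,$$
$$\circ\Box A\to\Box\circ A,\quad A\land\Box\circ A\to\Box A.$$
With $I=\top$ it gives necessitation.

The ◇-rule, with $I$ the consequent, proves
$$\Diamond\bot\to\bot,\quad\Diamond(A\lor B)\to\Diamond A\lor\Diamond B,\quad\Diamond\Diamond A\to\Diamond A,$$
$$\Diamond\circ A\to\circ\Diamond A,\quad\Diamond A\to A\lor\Diamond\circ A.$$
Prefixing ○ to the last formula of each list gives the two remaining commutations. For $\Box(A\to B)\to(\Diamond A\to\Diamond B)$ use the ◇-rule with $I=\Box(A\to B)\to\Diamond B$.

For (2) use the ◇-rule with $I=\Box(\circ A\to A)\to A$. For (3) use it with $I=\Diamond A\land(\Diamond B\to C)$, where $C$ is the consequent of (3). For (4) use the □-rule with $I=\Box A\lor C$, where $C$ is the antecedent of (4). The last two checks split cases by $\Diamond B\to B\lor\circ\Diamond B$. ∎

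### 3.3 The two formulations are equivalent

**Proposition 3.2.** An $\mathsf H$-derivation of $A$ yields, for every $s$, a proof of $\vdash A^s$ containing only subformulas of the lines of that derivation. The rule $\mathrm{IND}^{op}$ is used only to simulate the ◇-rule.

*Proof.* By induction on the derivation. The axioms have direct cut-free proofs, modus ponens is simulated by cut, and the ○-rule by $\vdash\circ$.

For the □-rule, the induction hypothesis at $s\oplus x$ gives $I^{s\oplus x}\vdash I^{s\oplus x\oplus1}$. Hence $I^s\vdash I^{s\oplus y}$ by IND, for a fresh $y$. The hypothesis at $s\oplus y$ gives $I^{s\oplus y}\vdash A^{s\oplus y}$. Conclude by cut and $\vdash\Box$. The ◇-rule is dual. ∎

For the converse we use the canonical frame [10; 20, Ch. 3]. Its points are the prime theories of $\mathsf H$. We put $uRv$ when $\Box A\in u$ implies $A\in v$, and $A\in v$ implies $\Diamond A\in u$. As for any extension of IS4, the relation $R$ is reflexive and transitive, and:

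- if $u\subseteq u'$ and $uRv$, then $u'Rv'$ for some $v'\supseteq v$;
- if $uRv$ and $v\subseteq v'$, then $u'Rv'$ for some $u'\supseteq u$;
- if $\Diamond A\in u$, some $R$-successor of $u$ contains $A$;
- if $\Box A\notin u$, some $R$-successor of some $u'\supseteq u$ omits $A$.

A *path* is a sequence $u_0R\cdots Ru_k$. It *carries* $G_0,\dots,G_k$ if $G_l\in u_l$ for all $l$. By the first two properties, an enlargement of one point *lifts* to a pointwise enlargement of the whole path.

**Lemma 3.3 (insertion).** Let $u_0,\dots,u_k$ carry $G_0,\dots,G_k$.

(a) Suppose $\Box A\notin u_i$. There is a path with one extra point, somewhere after index $i$, such that the extra point omits $A$ and the other points carry $G_0,\dots,G_k$.

(b) Suppose $\Diamond A\in u_i$ and $C\notin u_j$. There is such a path in which the extra point contains $A$ and the point carrying $G_j$ omits $C$.

*Proof.* We describe paths by formulas, as in [20]. Put $E_k=G_k$ and $E_l=G_l\land\Diamond E_{l+1}$. A theory contains $E_l$ exactly when it starts a path carrying $G_l,\dots,G_k$. Both parts go by downward induction on $i$, lifting paths where necessary. If $i=k$, append a point.

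(a) Let $i<k$ and $B=E_{i+1}$. By Lemma 3.1(4), $u_i$ omits $\Box(\Diamond B\to A)$ or $\Box(B\to\Box A)$. In the first case we obtain a successor containing $\Diamond B$ and omitting $A$, which is the extra point. In the second we obtain a successor containing $B$ and omitting $\Box A$, and the induction hypothesis applies at $i+1$.

(b) If $j\le i<k$, apply Lemma 3.1(3) in $u_i$ with $B=E_{i+1}$, keeping $u_0,\dots,u_i$ unchanged. A successor containing $A\land\Diamond B$ is the extra point. A successor containing $B\land\Diamond A$ allows the induction hypothesis.

If $i<j$, put $F_j=E_j\to C$ and $F_l=G_l\to\Box F_{l+1}$ for $l<j$. A theory omits $F_l$ exactly when some enlargement of it starts a path carrying $G_l,\dots,G_k$ and omitting $C$ at the point for $G_j$. Thus $\Box F_{i+1}\notin u_i$. By Lemma 3.1(4), $u_i$ omits $\Box(\Diamond A\to F_{i+1})$ or $\Box(A\to\Box F_{i+1})$. The first case allows the induction hypothesis at $i+1$, and the second provides the extra point. ∎

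**Theorem 3.4 (equivalence).** $2^c_{\mathsf{LTL}}$ and $\mathsf H$ have the same theorems.

*Proof.* One direction is Proposition 3.2. For the other, take a path $u_0,\dots,u_k$ and a map $a$ from tokens to $\{0,\dots,k\}$. Say that $A^{\langle n,X\rangle}$ *holds* if $\circ^nA\in u_{\max a[X]}$, where $\max\varnothing=0$. A sequent is *refutable* if for some path and some $a$ its antecedent holds and its succedent does not. We show that no derivable sequent is refutable.

Since ○ commutes with all connectives, the axioms and the structural, propositional and ○-rules are immediate. For $\vdash\to$ we lift the path. For $\Box\vdash$ and $\vdash\Diamond$ use $\Box A\to\Box\circ^mA$ and $\Diamond\circ^mA\to\Diamond A$, and the fact that $R$ is a preorder.

Suppose the conclusion of $\vdash\Box$ or $\Diamond\vdash$ is refuted, with $s=\langle n,X\rangle$. Let $G_l$ be the conjunction of the formulas that its antecedent places in $u_l$. Apply Lemma 3.3 to $\circ^nA$, with $i=\max a[X]$. Send $x$ to the extra point and renumber the values of the other tokens. This refutes the premise.

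The premises of IND and $\mathrm{IND}^{op}$ yield $\Gamma\vdash\Box(A\to\circ A)^s$ and $\Gamma\vdash\Box(\circ A\to A)^s$ by rules already treated. Now use Lemma 3.1(1) and (2).

Hence a theorem of $2^c_{\mathsf{LTL}}$ lies in every prime theory, and so is provable in $\mathsf H$. ∎

## 4 Cut and induction

### 4.1 Presentations

In this section time is described by purely propositional formulas. If $V$ is a finite set of variables, $V'$ and $V''$ are disjoint copies of it. For $A$ over $V$, we write $A'$ for its copy over $V'$.

**Definition 4.1.** A *presentation* $P=(V,T,\mathcal E)$ consists of a finite set of variables $V$, a formula $T(V,V')$, and a finite set $\mathcal E$ of *eventualities*. An eventuality is one of the following, with $p,q$ formulas over $V$:

- a triple $(\Box,p,q)$ such that $T\vdash_i p\land q'\to q$;
- a triple $(\Diamond,p,q)$ such that $T\vdash_i q\to p\lor q'$.

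The intended meanings are $\Box p\to q$ and $q\to\Diamond p$.

For $A,K$ over $V$, we say that $A$ *follows from $K$ by a step* in three cases, where $I$ is over $V$:

- **(N)** $T,K'\vdash_i A$.
- **(□)** $A$ is $I\to q$, where $(\Box,p,q)\in\mathcal E$ and $T,K'\vdash_i I\to p\land I'$.
- **(◇)** $A$ is $q\to I$, where $(\Diamond,p,q)\in\mathcal E$ and $T,K'\vdash_i p\lor I'\to I$.

A *chain* is a sequence $A_1,\dots,A_r$ in which each $A_{j+1}$ follows by a step from $K_j=A_1\land\dots\land A_j$, with $K_0=\top$. Let $\mathrm{Th}(P)$ be the set of formulas occurring in chains.

**Lemma 4.2.** In every chain, $T,K_j'\vdash_i K_j$. The set $\mathrm{Th}(P)$ is closed under IPC consequence over $V$ and under steps.

*Proof.* For the first claim it suffices to show $T,K_{j+1}'\vdash_i A_{j+1}$. This is immediate for (N). For (□), combine $I\to p\land I'$, $I'\to q'$ and $p\land q'\to q$. The case (◇) is dual.

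Chains may be concatenated, which gives closure under steps. By the first claim, any consequence of $K_r$ follows from $K_r$ by (N). ∎

### 4.2 Leaps

Fix a presentation $P$ and a finite tuple $Z$ of new variables, which will summarize an interval of time. Each $z\in Z$ comes with a *base* formula $D_z(V,V')$ and an associative operation $\odot$, which is $\land$, $\lor$ or the left projection. We write $D$ for the tuple of bases, and apply $\odot$ to tuples componentwise.

We require that $Z$ contain a variable $z_e$ for each eventuality $e$. Its base is the formula $p$ of $e$. Its operation is $\land$ for a □-eventuality and $\lor$ for a ◇-eventuality.

A formula $J(V,Z,V')$ is a *leap* if:

- **(L1)** $T\vdash_i J(V,D,V')$;
- **(L2)** $J(V,Z,V'),\,J(V',\tilde Z,V'')\vdash_i J(V,Z\odot\tilde Z,V'')$;
- **(L3)** $J\vdash_i z_e\land q'\to q$ for each $e=(\Box,p,q)$, and $J\vdash_i q\to z_e\lor q'$ for each $e=(\Diamond,p,q)$.

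**Lemma 4.3 (leap).** For every leap $J$ there are a complete Heyting algebra and valuations $v_n$ of $V$ and $z_n$ of $Z$ in it, for $n\in\mathbb N$, such that:

1. $J(v_n,z_n,v_{n+1})=1$;
2. $\bigwedge_{m\ge n}z_{e,m}\le q(v_n)$ for $e=(\Box,p,q)$, and $q(v_n)\le\bigvee_{m\ge n}z_{e,m}$ for $e=(\Diamond,p,q)$;
3. if $A(v_0)=1$, then $A\in\mathrm{Th}(P)$.

*Proof.* Take disjoint copies $V_n,Z_n$ of the variables. Let $\Omega$ consist of all formulas $J_n=J(V_n,Z_n,V_{n+1})$ and all $K(V_n)$ with $K\in\mathrm{Th}(P)$. Let $\Omega_k$ consist of the $J_n$ with $n<k$ and the $K(V_n)$ with $n\le k$. Its language has the variables $V_0,Z_0,\dots,Z_{k-1},V_k$.

*Claim: $\Omega$ is conservative over $\Omega_k$.* It suffices to pass from $\Omega_{k+1}$ to $\Omega_k$. Suppose $\Omega_k,J_k,K(V_{k+1})\vdash_i X$, with $X$ in the language of $\Omega_k$. Put $Q=\exists Z\exists V'(J\land K')$. Then $\Omega_k,Q(V_k)\vdash_i X$. By (L1) we have $T,K'\vdash_i Q$, so $Q\in\mathrm{Th}(P)$ by (N). This proves the claim.

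Take the MacNeille completion of the Lindenbaum algebra of $\Omega$, with the evident valuations. Item 1 is clear, and item 3 is the claim for $k=0$.

For item 2, let $e=(\Box,p,q)$. By Fact 2.2 it suffices to prove $\Omega\vdash_i X\to q(V_n)$ whenever $\Omega\vdash_i X\to z_{e,m}$ for all $m\ge n$. Choose $k\ge n$ with $X$ in the language of $\Omega_k$. By the claim there is $K\in\mathrm{Th}(P)$ with
$$\Omega_k,\ X,\ J_k,\ K(V_{k+1})\ \vdash_i\ z_{e,k}.$$
Define
$$I=\forall Z\,\forall V'\,(J\land K'\to z_e).$$
Then $\Omega_k,X\vdash_i I(V_k)$.

We check that $I$ is an invariant. Instantiating $Z$ by $D$ gives $T,K'\vdash_i I\to p$, by (L1). Next assume $T$, $I$, $J(V',\tilde Z,V'')$ and $K(V'')$. By (L1) and (L2) we get $J(V,D\odot\tilde Z,V'')$, so $I$ yields $p\land\tilde z_e$. Quantifying $\tilde Z$ and $V''$ gives $T\vdash_i I\to I'$.

Hence $I\to q$ is in $\mathrm{Th}(P)$ by (□), and $\Omega\vdash_i X\to q(V_k)$. Since $X$ implies $z_{e,m}$ for $n\le m<k$, (L3) carries this back to $q(V_n)$.

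Now let $e=(\Diamond,p,q)$, and suppose $\Omega\vdash_i z_{e,m}\to X$ for all $m\ge n$. Choose $k$ as before, and $K$ with $\Omega_k,J_k,K(V_{k+1}),z_{e,k}\vdash_i X$. Put
$$I=\exists Z\,\exists V'\,(J\land K'\land z_e).$$
Then $\Omega_k,I(V_k)\vdash_i X$. By (L1), $T,K'\vdash_i p\to I$. By (L1) and (L2), $T\vdash_i I'\to I$. So $q\to I$ is in $\mathrm{Th}(P)$, and $\Omega\vdash_i q(V_k)\to X$. By (L3), $\Omega\vdash_i q(V_n)\to X$. Conclude by Fact 2.2. ∎

### 4.3 Temporal definitions are conservative

Let $p$ be a formula over $V$ and $b$ a new variable. To *define $b$ as* $\circ p$, $\Box p$ or $\Diamond p$ is to form the presentation $P^+$ with variables $W=V\cup\{b\}$ and formula
$$T^+=T\land(b\leftrightarrow D_b\odot b'),$$
according to this table.

| $b$ defined as | $D_b$ | $\odot$ | added eventuality |
|---|---|---|---|
| $\circ p$ | $p'$ | left projection | none |
| $\Box p$ | $p$ | $\land$ | $(\Box,p,b)$ |
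| $\Diamond p$ | $p$ | $\lor$ | $(\Diamond,p,b)$ |

The new variable may occur in invariants for all eventualities, including the old ones.

**Lemma 4.4 (conservativity).** If $A\in\mathrm{Th}(P^+)$ does not contain $b$, then $A\in\mathrm{Th}(P)$.

*Proof.* Fix a chain $A_1,\dots,A_r=A$ of $P^+$. Let $Z$ consist of the $z_e$ for $e\in\mathcal E$, together with a variable $z_b$ having base $D_b$ and the operation in the table. This variable also serves as $z_e$ for the added eventuality.

Let $J^+(V,b,Z,V',b')$ be the conjunction of:

- the implications in (L3), for $e\in\mathcal E$;
- $K_j'\to K_j$, for each $j\le r$;
- $K_j'\to A_{j+1}$, if $A_{j+1}$ comes from (N);
- $K_j'\to(I\to z_e\land I')$, if $A_{j+1}$ comes from (□) with $e$ and $I$;
- $K_j'\to(z_e\lor I'\to I)$, if $A_{j+1}$ comes from (◇) with $e$ and $I$.

By the definition of a chain and Lemma 4.2, $J^+$ satisfies (L1) for $T^+$. It also satisfies (L2). Indeed, $K_j(W'')$ gives $K_j(W')$ by the second copy of $J^+$. So the implications guarded by $K_j$ are available in both copies, and they compose. The implications of (L3) compose as well.

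Now eliminate $b$:
$$J(V,Z,V')=\forall b'\ J^+(V,\ z_b\odot b',\ Z,\ V',\ b').$$
We show that $J$ is a leap for $P$.

- (L3) follows by instantiating $b'$.
- For (L1), substitute $D_b\odot b'$ for $b$ in (L1) for $J^+$. This gives $T,\,Z\leftrightarrow D\vdash_i J^+(V,z_b\odot b',Z,V',b')$. Quantify $b'$, and then substitute $D$ for $Z$.
- For (L2), instantiate the second copy of $J$ with $b''$ and the first with $\tilde z_b\odot b''$. Compose the resulting instances of $J^+$, use associativity of $\odot$, and quantify $b''$.

Apply Lemma 4.3 to $J$. In the three cases of the table, let $b_n$ be respectively
$$z_{b,n},\qquad\bigwedge_{m\ge n}z_{b,m},\qquad\bigvee_{m\ge n}z_{b,m}.$$
Then $b_n=z_{b,n}\odot b_{n+1}$. So with $w_n=(v_n,b_n)$ we have $J^+(w_n,z_n,w_{n+1})=1$. Item 2 of Lemma 4.3 holds also for the added eventuality, by the choice of $b_n$.

We show by induction on $j$ that $K_j(w_n)=1$ for all $n$. An (N)-step is immediate from $J^+$. For a (□)-step, $J^+$ gives $I(w_n)\le z_{e,n}\land I(w_{n+1})$ for all $n$. Hence
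$$I(w_n)\le\bigwedge_{m\ge n}z_{e,m}\le q(w_n).$$
A (◇)-step is dual. Thus $A(v_0)=1$, and $A\in\mathrm{Th}(P)$. ∎

### 4.4 The temporal subformula property

Fix a temporal formula $\varphi$. We use the standard device of naming subformulas by polarity. The variables of $P_\varphi$ are the letters of $\varphi$, and two variables $B^+,B^-$ for each other subformula $B$. For a letter $a$ put $a^+=a^-=a$. Define:

| $B$ | $\delta^\pm(B)$ |
|---|---|
| $\bot$ | $\bot$ |
| $C\land D$ | $C^\pm\land D^\pm$ |
| $C\lor D$ | $C^\pm\lor D^\pm$ |
| $C\to D$ | $C^\mp\to D^\pm$ |
| $\circ C$ | $(C^\pm)'$ |
| $\Box C$ | $C^\pm\land(B^\pm)'$ |
| $\Diamond C$ | $C^\pm\lor(B^\pm)'$ |

The formula $T_\varphi$ is the conjunction of all $B^-\to\delta^-(B)$ and $\delta^+(B)\to B^+$. The eventualities are $(\Box,C^+,B^+)$ for $B=\Box C$, and $(\Diamond,C^-,B^-)$ for $B=\Diamond C$.

**Proposition 4.5.** If $\varphi$ is a theorem, then $\varphi^+\in\mathrm{Th}(P_\varphi)$.

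*Proof.* By Theorem 3.4, $\varphi$ has an $\mathsf H$-derivation. Replace in it all letters foreign to $\varphi$ by $\bot$.

For every subformula $B$ of a line that begins with ○, □ or ◇, take a variable $[B]$. Let $C^*$ result from $C$ by replacing its maximal subformulas of this kind by their variables. Working from smaller formulas to larger ones, define $[\circ C]$, $[\Box C]$, $[\Diamond C]$ as $\circ C^*$, $\Box C^*$, $\Diamond C^*$. This extends $P_\varphi$ to a presentation $Q$.

For every line $C$ we have $C^*\in\mathrm{Th}(Q)$, by induction on the derivation. The axioms and the ○-rule follow by (N), and modus ponens by Lemma 4.2. For the □-rule, take a chain containing $I^*\to A^*\land[\circ I]$, with conjunction $K$. By Lemma 4.2 and the definition of $[\circ I]$,
$$T_Q,K'\vdash_i I^*\to A^*\land(I^*)'.$$
So (□) gives $I^*\to[\Box A]$. The ◇-rule is dual.

Next, $B^-\to B^*$ and $B^*\to B^+$ belong to $\mathrm{Th}(Q)$ for all subformulas $B$ of $\varphi$, by induction on $B$. The propositional and ○ cases use (N). For $B=\Box C$, use (□) with invariant $B^-$ for $(\Box,C^*,[B])$, and with invariant $[B]$ for $(\Box,C^+,B^+)$. For $B=\Diamond C$, use (◇) with invariant $[B]$ for $(\Diamond,C^-,B^-)$, and with invariant $B^+$ for $(\Diamond,C^*,[B])$.

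Hence $\varphi^+\in\mathrm{Th}(Q)$. Remove the defined variables in reverse order, by Lemma 4.4. ∎

**Theorem 4.6 (temporal subformula property).** Every theorem $\varphi$ has proofs, both in $\mathsf H$ and in $2^c_{\mathsf{LTL}}$, all of whose formulas are built from subformulas of $\varphi$ by $\bot,\land,\lor,\to,\circ$. If $\varphi$ is ◇-free, the sequent proof uses neither ◇ nor $\mathrm{IND}^{op}$.

*Proof.* Take a chain of $P_\varphi$ ending in $\varphi^+$. Substitute $B$ for $B^\pm$ and $\circ B$ for $(B^\pm)'$.

The conjuncts of $T_\varphi$ become axioms, or formulas $C\land\circ\Box C\to\Box C$ and $\Diamond C\to C\lor\circ\Diamond C$. The latter follow from the induction rules, with invariants $C\land\circ\Box C$ and $C\lor\circ\Diamond C$.

Since ○ commutes with the propositional connectives, the image of any $K'$ is equivalent to ○ applied to the image of $K$. Each step of the chain is therefore simulated by the ○-rule, propositional reasoning and at most one induction rule. No new □- or ◇-formula appears. Now apply Proposition 3.2. ∎

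In particular, □ and ◇ need never be nested more deeply in a cut or induction formula than in the theorem. The blocked cut displayed in [13] is on $p\land\circ p$, a formula of the kind the theorem allows.

## 5 Ordinal analysis

### 5.1 The infinitary calculus

The calculus $2^\omega$ has natural numbers as positions, and has neither cut nor induction. Its axioms are $\Gamma,a^n\vdash a^n$ for letters $a$, and $\Gamma,\bot^n\vdash\gamma$. Contexts are shared, left rules keep their principal formula, and $\land\vdash$ adds both conjuncts. The rules $\vdash\Box$ and $\Diamond\vdash$ become ω-rules:

$$\frac{\{\Gamma\vdash A^m\}_{m\ge n}}{\Gamma\vdash\Box A^n}\qquad\qquad
\frac{\{\Gamma,\Diamond A^n,A^m\vdash\gamma\}_{m\ge n}}{\Gamma,\Diamond A^n\vdash\gamma}$$

This is the single-conclusion form of the propositional calculi in [12, 5]. Derivations are well-founded trees. Weakening is admissible and both ω-rules are invertible, in each case without increase of height. Let $\|\varphi\|$ be the least height of a derivation of $\vdash\varphi^0$.

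A chain still involves cuts on arbitrarily complex propositional formulas. The usual elimination would cost an ordinal exponential for each degree. We avoid this cost in an auxiliary calculus.

### 5.2 Absorbing a cut

Fix $\varphi$. The cut-free calculus $\mathsf G$ works with propositional formulas over *atoms* $x^n$, where $x$ is a variable of $P_\varphi$ and $n$ is the *time* of the atom. We write $K^n$ for the result of replacing each $x$ by $x^n$ and each $x'$ by $x^{n+1}$ in $K$.

$\mathsf G$ has identity axioms for all atoms, the axiom for $\bot$, and the propositional rules in the format above. It also has the following *proper rules*.

- The atom $(B^-)^n$ has a left rule with the same active formulas as the left rule for $\delta^-(B)^n$. For $B=\bot$ this rule has no premises.
- The atom $(B^+)^n$ likewise has the right rules of $\delta^+(B)^n$.
- For $B=\circ C$, these rules have a single premise, with active atom $(C^\pm)^{n+1}$.
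- The atoms $((\Box C)^+)^n$ and $((\Diamond C)^-)^n$ have in addition the ω-rules, with active atoms $(C^+)^m$ and $(C^-)^m$ respectively.

A derivation has *depth* at most $d$ if no branch contains more than $d$ ω-rules. Weakening preserves depth.

**Lemma 5.1.** If $\Gamma\vdash C$ follows in IPC from formulas $T_\varphi^n$, it has a finite $\mathsf G$-derivation.

*Proof.* Each conjunct of $T_\varphi^n$ has a finite derivation. Gentzen's cut elimination applies to finite $\mathsf G$-derivations. No atom has both left and right rules, so there is no new principal case. ∎

**Lemma 5.2 (absorption).** For every formula $K$ over the variables of $P_\varphi$ and every $d\in\mathbb N$, there is $e\in\mathbb N$ with the following property, for all $M,\Gamma,C$. If $\vdash K^M$ has a derivation of depth at most $d$, and $K^M,\Gamma\vdash C$ has a finite derivation, then $\Gamma\vdash C$ has a derivation of depth at most $e$.

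*Proof.* Let $\mathcal F$ consist of the subformulas of $K^M$ and all atoms of time $M$. Call an atom *far* if its time exceeds $M$. An inference or axiom is *far* if its principal formula is a far atom, and *near* otherwise.

A *basic sequent* consists of members of $\mathcal F$ and far atoms, and has a derivation of depth at most $d$. All sequents in such a derivation are basic. Without increasing depth, we may always choose the derivation so that:

- all ω-rules are far, since one at time $M$ can be replaced by the finite proper rule together with an ω-rule at time $M+1$;
- no premise of an inference equals its conclusion.

For a context $\Gamma$ with set of far atoms $\Theta$, define
$$\Lambda(\Gamma)=\{(j,\kappa,\sigma): j\le d,\ \kappa\subseteq\mathcal F,\ \sigma\in\mathcal F,\ \ \Theta,\kappa\vdash\sigma\text{ has a derivation of depth}\le j\}.$$
There are $N=(d+1)2^{|\mathcal F|}|\mathcal F|$ possible triples, independently of $M$. The *weight* of $\Gamma\vdash C$ is $N-|\Lambda(\Gamma)|$. Enlarging the context cannot increase it.

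Let $\mathcal W$ be the set of sequents that have a finite derivation from weakenings of basic sequents, with cuts on $\mathcal F$ allowed. It is closed under weakening, finite rules and cuts on $\mathcal F$. It contains the sequent in the statement.

Fix $\pi\le N$. Call a sequent of $\mathcal W$ *terminal* if it is derivable by far inferences alone, with depth at most $d$, from members of $\mathcal W$ of weight less than $\pi$. Terminal sequents are closed under weakening.

*Step 1: every basic sequent $\Gamma\vdash C$ of weight at most $\pi$ has a finite cut-free derivation from terminal sequents.*

We use lexicographic induction on three quantities:

1. the depth $j$ of its derivation;
2. the number of members of $\mathcal F$ and atoms of time $M+1$ missing from $\Gamma$;
3. the height of its derivation.

If the weight is below $\pi$, the sequent is terminal. If the last inference is finite, apply the induction hypothesis to its premises.

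So let the weight be $\pi$ and the last inference an ω-rule. Follow each branch up to its first near inference, if there is one. The conclusion $\Gamma_1\vdash C_1$ of such an inference has depth at most $j-1$, and $\Gamma_1$ extends $\Gamma$ by far atoms only. If all these conclusions have weight below $\pi$, then $\Gamma\vdash C$ is terminal. Otherwise choose one with $\Lambda(\Gamma_1)=\Lambda(\Gamma)$.

Suppose its near inference is a right rule or an identity axiom. Then $C_1\in\mathcal F$. Far inferences either keep the succedent or replace it by a far atom, so $C_1=C$. Thus $(j-1,\Gamma\cap\mathcal F,C)\in\Lambda(\Gamma)$, and the first quantity can be lowered.

Suppose instead that it is a left rule, possibly without premises. Its principal formula is already in $\Gamma$, so we apply the same rule directly to $\Gamma\vdash C$.

- A premise that enlarges the context has depth at most $j$, by weakening. Its second quantity is smaller, because the original inference was not redundant.
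- The only other possible premise is the left premise $\Gamma\vdash\sigma$ of an implication rule, with $\sigma\in\mathcal F$. It has depth at most $j-1$, because $\Gamma_1\vdash\sigma$ does and $\Lambda(\Gamma_1)=\Lambda(\Gamma)$.

The induction hypothesis therefore applies to all premises.

*Step 2: if one premise of a cut on $A\in\mathcal F$ is terminal and the other is in $\mathcal W$, the conclusion is terminal.*

Let the premises be $\Gamma\vdash A$ and $\Gamma,A\vdash C$. The formula $A$ is neither principal nor active in a far inference. If the first premise is terminal, replace the succedent $A$ by $C$ throughout its far derivation. If the second is terminal, delete the extra hypothesis $A$ throughout. Each altered assumption follows from the old one by a cut with a weakening of the other premise. So it lies in $\mathcal W$, and its weight is unchanged.

*Step 3.* By Step 1, a sequent of $\mathcal W$ of weight at most $\pi$ has a finite derivation from terminal sequents, with cuts on $\mathcal F$. (Apply Step 1 to each assumption, restricted to $\mathcal F$ and the far atoms, and then weaken.)

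Eliminate these cuts by Gentzen's procedure. All sequents involved lie in $\mathcal W$, and $\mathcal F$ is closed under subformulas. The only new case is a cut with a terminal premise, which Step 2 removes.

By induction on $\pi$, every member of $\mathcal W$ of weight at most $\pi$ thus has a $\mathsf G$-derivation of depth at most $d(\pi+1)$. Take $e=d(N+1)$. ∎

### 5.3 The ordinal is ω²

**Theorem 5.3 (ordinal analysis).** Every theorem $\varphi$ of $2^c_{\mathsf{LTL}}$ satisfies $\|\varphi\|<\omega^2$. For each $k$ there is a ◇-free theorem $\varphi_k$ with $\|\varphi_k\|\ge\omega\cdot k$.

*Proof.* **Upper bound.** By Proposition 4.5 there is a chain $A_1,\dots,A_r=\varphi^+$ of $P_\varphi$. We show by induction on $j$ that $\vdash A_j^n$ has a $\mathsf G$-derivation whose depth is finite and bounded independently of $n$.

Let $d$ be such a bound for $\vdash K_j^n$, and let $e$ be given by Lemma 5.2.

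- For (N), the sequent $K_j^{n+1}\vdash A_{j+1}^n$ has a finite derivation by Lemma 5.1. Apply Lemma 5.2.
- For (□), let $m\ge n$. By Lemma 4.2, $K_j^{m+1}$ and the instances of $T_\varphi$ imply $K_j^l$ for all $l\le m+1$. So $K_j^{m+1},I^n\vdash p^m$ has a finite derivation, by Lemma 5.1. Lemma 5.2 derives $I^n\vdash p^m$ with depth at most $e$, *independently of $m$*. One ω-rule gives $I^n\vdash q^n$, and $\vdash\to$ concludes.
- For (◇), argue in the same way from $K_j^{m+1},p^m\vdash I^n$.

Thus $\vdash(\varphi^+)^0$ has a derivation of some finite depth $d$. Its height is below $\omega\cdot(d+1)$. This follows by induction on $d$, since the part below the lowest ω-rules is finite by König's lemma.

This derivation contains only atoms, of the form $(B^-)^n$ on the left and $(B^+)^n$ on the right. So its identity axioms concern letters only. Erasing the signs gives a derivation in $2^\omega$, except for the finite proper rules for □ and ◇. These are removed without increasing the height, as follows.

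- For □ on the right and ◇ on the left, invert the premise at time $n+1$ and apply the ω-rule.
- For □ on the left and ◇ on the right, every use of the formula at time $n+1$ is also a legitimate use of it at time $n$.

Hence $\|\varphi\|<\omega^2$.

**Lower bound.** Put $\varphi_0=\top$ and, with a fresh letter $a$,
$$\varphi_{k+1}=a\to\bigl(\Box(\varphi_k\to(a\to\circ a))\to\Box a\bigr).$$
These are theorems, by Lemma 3.1(1).

Consider a derivation of $\vdash\varphi_{k+1}^0$. A *call* is a lowest node $\Gamma\vdash\varphi_k^j$ that is the left premise of $\to\vdash$ applied to $(\varphi_k\to(a\to\circ a))^j$. Every formula of $\Gamma$ ends in $a$, after passing through □, ○ and consequents of implications. Since $a$ does not occur in $\varphi_k$, we may delete $\Gamma$ from the subderivation, taking the rightmost premise at each inference on such a formula. After shifting positions, this shows that a call has height at least $\|\varphi_k\|$.

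Cut off the derivation at its calls. Any remaining ω-rule has principal formula $\Box a^0$. Keep only its $m$-th premise. The result is a binary tree.

For each $j<m$ this tree contains a call with succedent $\varphi_k^j$. Otherwise evaluate classically: make $a^l$ true exactly for $l\le j$, treat $\varphi_k^l$ as an atom true exactly for $l\ne j$, and read $\Box a^0$ as $a^m$. All leaves are then true and all inferences preserve truth, but the root is false.

So there are at least $m$ calls, and one of them is at distance at least $\log_2m$ from the root. As $m$ is arbitrary, $\|\varphi_{k+1}\|\ge\|\varphi_k\|+\omega$. ∎

*Remark 5.1.* The upper bound passes to the classical $2_{\mathsf{LTL}}$. By soundness [13] and the completeness of the usual axioms, its theorems are provable in $\mathsf H$ with excluded middle. Their Kolmogorov translations are theorems of $\mathsf H$, because ○ commutes with $\neg\neg$. Erasing the added negations, and moving formulas across the turnstile accordingly, turns a $2^\omega$-derivation into a classical cut-free ω-derivation of no greater height.

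## 6 Temporal induction and first-order induction

Let $\mathsf{HA}(P)$ be Heyting arithmetic with a unary predicate for each letter, and with induction for all formulas. The translation $A(n)$ commutes with the propositional connectives, and
$$(\circ A)(n)=A(n+1),\qquad(\Box A)(n)=\forall k\,A(n+k),\qquad(\Diamond A)(n)=\exists k\,A(n+k).$$
For every theorem $A$ of $\mathsf H$, a routine induction shows that $\mathsf{HA}(P)$ proves $\forall n\,A(n)$.

We use two results of Gentzen and Schütte [19; 21, Ch. 10]. First, $\mathsf{HA}(P)$ proves transfinite induction for all formulas along the standard ordering of each ordinal below ε₀. Second, its closed theorems have cut-free single-conclusion ω-derivations of height below ε₀.

**Theorem 6.1.** $\sup\{\|\varphi\|:\mathsf{HA}(P)\vdash\varphi(0)\}=\varepsilon_0$. The same holds for ◇-free $\varphi$.

*Proof.* A cut-free ω-derivation of $\varphi(0)$ becomes a $2^\omega$-derivation after inserting a bounded number of ○-inferences at each node. This gives the upper bound.

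For the lower bound we represent counters on the Rieger–Nishimura ladder [15], in the spirit of the undecidability proofs in [8, Ch. 16], and apply Gentzen's boundedness argument. Fix $\alpha<\varepsilon_0$. Let $\prec$ be the standard primitive recursive ordering of type $\alpha+1$, recoded so that $0$ is its top element.

*The machine.* We use nondeterministic register machines whose transitions perform $r:=0$, perform $r:=r+1$, test $r=r_1$, or test $r\ne r_1$. These compute all recursive functions [14].

Take a machine with a register $c$ and distinguished states $\mathit{idle}$ and $\mathit{acc}$. It starts in $\mathit{idle}$ with all registers zero. In $\mathit{idle}$ it may stay unchanged. Alternatively it may guess a number $a$, check $a\prec c$ (blocking otherwise), put $c:=a$ and enter $\mathit{acc}$. From $\mathit{acc}$ it returns to $\mathit{idle}$ in one step, leaving the registers unchanged. Heyting arithmetic proves that any finite run from $\mathit{idle}$ to $\mathit{acc}$ lowers $c$ in the order $\prec$.

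*The formula.* For pairs of formulas put
$$\sigma(u_1,u_2)=(u_1\lor u_2,\ u_2\to u_1),\qquad (u\approx v)=(u_1\leftrightarrow v_1)\land(u_2\leftrightarrow v_2).$$
Take a letter $g$, a letter for each state, a pair of letters for each register, and two more pairs $\zeta,\tau$.

A transition from state $l$ to state $l_1$ is described by the conjunction of $l$, $\circ l_1$, the formulas $\circ r\approx r$ for the registers it does not assign, and one further formula. For the four kinds of transition this is respectively
$$\circ r\approx\zeta,\qquad\circ r\approx\sigma r,\qquad r\approx r_1,\qquad(r\approx r_1)\to g.$$

Let $\mathit{Init}$ be the conjunction of $\mathit{idle}$, $\tau\approx\zeta$ and all $r\approx\zeta$. Let $\mathit{Step}$ be the conjunction of:

- $g\leftrightarrow\circ g$, $\ \circ\zeta\approx\zeta$, $\ \circ\tau\approx\sigma\tau$, and $(\tau_2\to\tau_1)\to g$;
- $\neg(l\land l_1)$ for all distinct states $l,l_1$;
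- the disjunction of the descriptions of all transitions.

Put $Y=\Box(\mathit{acc}\to g)$ and
$$\Phi=\mathit{Init}\land\Box\mathit{Step}\land\Box(Y\to g)\ \to\ g.$$

*$\mathsf{HA}(P)$ proves $\Phi(0)$.* Assume the antecedent. Then $g$ does not depend on time, and $\zeta(n)\approx\tau(0)$. If $n<m$, then $\tau_2(n)\to\tau_1(m)$. So $\tau(n)\approx\tau(m)$ implies $\tau_2(n)\to\tau_1(n)$, and hence $g$.

Say that a configuration is *displayed at $n$* if its state letter holds at $n$, and $r(n)\approx\tau(v)$ whenever register $r$ has value $v$. If a configuration is displayed at $n$, then either $g$ holds or a successor configuration is displayed at $n+1$. Indeed, $\mathit{Step}(n)$ selects a transition from the current state, and a wrongly answered test implies $g$. By induction on $k$, either $g$ holds or the end of some $k$-step run from that configuration is displayed at $n+k$.

We prove by $\prec$-induction on $a$ that $g$ holds if an idle configuration with $c=a$ is displayed at some $n$. By $(Y\to g)(n)$, it suffices to derive $g$ from $\mathit{acc}(n+k)$. Either $g$ holds, or the end of a $k$-step run is displayed at $n+k$, and its state must be $\mathit{acc}$. One more step gives either $g$ or a displayed idle configuration with $c\prec a$. The induction hypothesis applies. Since the initial configuration is displayed at $0$, we obtain $g$.

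*$\|\Phi\|\ge\alpha$.* Take the Kripke frame $\{*\}\cup\mathbb N$, where $*$ is the root and $i$ lies below $j$ when $i=j$ or $i\ge j+2$. The pairs of up-sets
$$N_n=(\{0,\dots,n\},\ \{0,\dots,n-1,n+1\})$$
satisfy $\sigma N_n=N_{n+1}$. For $n\ne m$, the formula $N_n\approx N_m$ is false at the root.

An infinite run $\rho$ determines a valuation $\mathcal M_\rho$ of p-formulas on this frame. The letter $g$ is true exactly off the root. The pair $\zeta$ has value $N_0$, and $\tau$ has value $N_n$ at time $n$. A register holding $v$ has value $N_v$. State letters are true everywhere or nowhere, following $\rho$. Read ○ as a shift of time and □ as an intersection, with one exception: give $Y$ the value of $g$. Then the antecedent of $\Phi$ is true everywhere at time $0$.

A sequent *fails* if some point makes its antecedent true and its succedent false. Thus $\vdash\Phi^0$ fails in every $\mathcal M_\rho$.

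Fix a derivation of $\vdash\Phi^0$. We claim that if $\rho$ eventually idles forever with $c=a$, no node whose height $\beta$ is less than the $\prec$-rank of $a$ fails in $\mathcal M_\rho$. We use induction on $\beta$. The only inference that is not sound for these valuations is the ω-rule with conclusion $\Gamma\vdash Y^n$.

Suppose such a conclusion fails. It does so at the root. Choose $a_1\prec a$ of rank $\beta$. Each member of $\Gamma$ containing □ is true everywhere, in all our valuations. The other members depend on finitely many times. Let $\rho_1$ follow $\rho$ beyond these times and into its idle tail, then pass through $\mathit{acc}$ at some $m\ge n$, and then idle forever with $c=a_1$. The premise $\Gamma\vdash(\mathit{acc}\to g)^m$ fails at the root of $\mathcal M_{\rho_1}$. Its height is below $\beta$, which contradicts the induction hypothesis.

Applying the claim to the constantly idle run gives $\|\Phi\|\ge\alpha$. ∎

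**Corollary 6.2 (incompleteness).** Some ◇-free formula $\Phi$ is not a theorem of $2^c_{\mathsf{LTL}}$, although $\mathsf{HA}(P)$ proves $\Phi(0)$.

*Proof.* Take $\alpha=\omega^2$ above, and apply Theorem 5.3. ∎

**Corollary 6.3 (undecidability).** The set of theorems is undecidable. Hence no computable function of $\varphi$ bounds the size of the formulas needed in an $\mathsf H$-derivation of $\varphi$.

*Proof.* For a deterministic machine consider $\mathit{Init}\land\Box\mathit{Step}\to g$. If the machine halts, follow its run through finitely many numerical positions, as in the argument on displayed configurations. The last configuration has no successor, so this proves the formula.

If the machine has an infinite run $\rho$, then $\mathcal M_\rho$ refutes the formula. Here every □ is read as an intersection and every ◇ as a union, a reading for which $\mathsf H$ is sound.

Finally, a computable bound would leave only finitely many possible lines over the letters of $\varphi$, and would decide theoremhood. ∎

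## 7 Conclusions and Future Work

The rule IND resembles first-order induction, but it has a different proof theory. Its invariants need no □- or ◇-formulas beyond those of the theorem, although their size in $\mathsf H$ has no computable bound. Its ordinal is ω², while first-order induction reaches ε₀ already on temporal formulas.

Three questions remain. Lemma 4.3 passes through a completion, so we have no explicit bound on the growth of proofs in Theorem 4.6. We have not treated Until or the past operators of [13]; with the past, the backward closure of Lemma 4.2 needs a replacement. Finally, Section 4 uses little about the propositional base beyond uniform interpolation and the existence of completions. It may therefore apply to other logics with induction for which no completeness theorem is available.

## References

[1] B. Afshari, J. Kloibhofer. Cut elimination for cyclic proofs: a case study in temporal logic. arXiv:2405.01935, 2024.

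[2] L. Alberucci, G. Jäger. About cut elimination for logics of common knowledge. *Ann. Pure Appl. Logic* 133, 2005.

[3] R. Balbes, P. Dwinger. *Distributive Lattices*. University of Missouri Press, 1974.

[4] S. Baratella, A. Masini. A proof-theoretic investigation of a logic of positions. *Ann. Pure Appl. Logic* 123, 2003.

[5] S. Baratella, A. Masini. An approach to infinitary temporal proof theory. *Arch. Math. Logic* 43, 2004.

[6] J. Boudou, M. Diéguez, D. Fernández-Duque, P. Kremer. Exploring the jungle of intuitionistic temporal logics. *Theory Pract. Log. Program.* 21, 2021.

[7] K. Brünnler, D. Steiner. Finitisation for propositional linear time logic. Manuscript, University of Bern, 2006.

[8] A. Chagrov, M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[9] D. Fernández-Duque, B. McLean, L. Zenger. A sound and complete axiomatisation for intuitionistic linear temporal logic. *Proc. KR*, 2024.

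[10] G. Fischer Servi. Axiomatizations for some intuitionistic modal logics. *Rend. Sem. Mat. Univ. Politec. Torino* 42, 1984.

[11] N. Kamide, S. Negri. A unified Gentzen-style framework for until-free LTL. arXiv:2501.00494, 2025.

[12] H. Kawai. Sequential calculus for a first order infinitary temporal logic. *Z. Math. Logik Grundlag. Math.* 33, 1987.

[13] S. Martini, A. Masini, M. Zorzi. A journey in modal proof theory: from minimal normal modal logic to discrete linear temporal logic. arXiv:2001.02029, 2020.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] I. Nishimura. On formulas of one variable in intuitionistic propositional calculus. *J. Symb. Logic* 25, 1960.

[16] A. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. *J. Symb. Logic* 57, 1992.

[17] A. Podelski, A. Rybalchenko. Transition invariants. *Proc. LICS*, 2004.

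[18] L. Santocanale. Completions of μ-algebras. *Ann. Pure Appl. Logic* 154, 2008.

[19] K. Schütte. Beweistheoretische Erfassung der unendlichen Induktion in der Zahlentheorie. *Math. Ann.* 122, 1951.

[20] A. Simpson. *The Proof Theory and Semantics of Intuitionistic Modal Logic*. PhD thesis, University of Edinburgh, 1994.

[21] A. Troelstra, H. Schwichtenberg. *Basic Proof Theory*, 2nd ed. Cambridge University Press, 2000.
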